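\documentclass[]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

{
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Convergence Rates for Discontinuous Bounded Confidence Dynamics in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Krasovskii solutions of the symmetric continuous-time Hegselmann-Krause model with $N\ge2$ agents in $\real^d$. Along every solution the interaction graph is eventually constant, and the distance from the limit is $O(e^{-\lambda_Nt})$, where $\lambda_N=1-\cos(2\pi/N)$ and the implied constant depends on the solution. This exponent is optimal for every $N$ and $d$. On the line, we also find the optimal exponent at each equilibrium. Finally, for fixed $\eps\in(0,1/2]$, the total time during which the edge lengths of the interaction graph add up to more than $\eps$ is of order $N^3$ in the worst case, in every dimension.
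\end{abstract}

\section{Introduction and Preliminaries}
In bounded confidence models~\cite{HK}, an individual compromises only with those whose opinions lie within a fixed distance of her own. In continuous time this threshold produces a discontinuous differential equation. Ceragioli and Frasca~\cite{CF} proved that, for scalar opinions, all its Krasovskii solutions converge to configurations of separated clusters. This paper determines how fast they do so, for opinions of any dimension.

\subsection*{Problem Statement and Contribution}
Let $N\ge2$ and $d\ge1$. Each agent $i\in\I=\{1,\dots,N\}$ holds an opinion $x_i\in\real^d$, and
\begin{equation}\label{eq:HK}
\dot x_i=\sum_{j\in\I}s(|x_j-x_i|)\,(x_j-x_i),\qquad
s(r)=\begin{cases}1&\text{if } r<1\\ 0&\text{if } r\ge1,\end{cases}
\end{equation}
where $|\cdot|$ is the Euclidean norm. The set of Krasovskii equilibria is
$$F=\{x\;:\;\text{for all } i,j\in\I,\text{ either } x_i=x_j\text{ or }|x_i-x_j|\ge1\},$$
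and the convergence theorem of~\cite{CF} states that, when $d=1$, every Krasovskii solution tends to a point $x^*\in F$.

If the clusters of $x^*$ are more than one unit apart, the dynamics near $x^*$ is linear and its rate is easy to find. The difficulty comes from clusters at distance exactly one. Such a limit lies on the discontinuity, and a solution may slide along it forever while the clusters keep pulling on each other.

Our main result, Theorem~\ref{th:main}, covers all limits. It states that the interaction graph of every Krasovskii solution stops changing in finite time, and that
$$|x(t)-x^*|\le c\,e^{-\lambda_Nt},\qquad \lambda_N:=1-\cos\frac{2\pi}{N}\sim\frac{2\pi^2}{N^2},$$
with $c$ depending on the solution. For every $N$ and $d$ some solution has exactly this rate. For $d=1$, Theorem~\ref{th:local} gives the optimal exponent at each individual equilibrium.

The constant $c$ cannot be uniform, because a solution may rest at an equilibrium for as long as it likes and then leave. A uniform estimate must therefore count the time spent away from $F$. Theorem~\ref{th:time} bounds the total time during which the sum of the edge lengths exceeds $\eps\in(0,1/2]$. In the worst case this time is of order $N^3$ for fixed $\eps$ and any $d$, and of order $N^3\log(1/\eps)$ for $d=1$ and $\eps\le N^{-N}$. In the remaining regimes our two bounds differ by a factor $O(N)$.

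\subsection*{Related Works}
Model~\eqref{eq:HK} was introduced by Blondel, Hendrickx and Tsitsiklis~\cite{BHT}, who proved convergence for a class of solutions that exist for almost every initial condition on the line. The theorem of~\cite{CF} has since been extended to higher dimensions and more general interaction functions by Stamoulas and Rathinam~\cite{SR} and by Piccoli and Rossi~\cite{PR}; see also~\cite{CFPR}. Hendrickx and Tsitsiklis~\cite{HT} proved convergence for all cut-balanced consensus systems. These convergence theorems give no rate. Piccoli and Rossi point out that arbitrary waiting times rule out exponential convergence in a uniform sense, which is consistent with our solution-dependent constant. Jabin and Motsch~\cite{JM} obtain rates on the line for a normalized, non-symmetric variant. We know of no earlier rate valid for all Krasovskii solutions of~\eqref{eq:HK}.

More is known about the discrete-time model, which freezes after finitely many steps. Its worst-case freezing time on the line is of order $N^3$, by Bhattacharyya et al.~\cite{BBCN} and Ye and Goel~\cite{YG}, and Martinsson~\cite{M} proved an $O(N^4)$ bound in every dimension. That model has degree-normalized updates and no sliding modes, and its bounds do not carry over to~\eqref{eq:HK}.

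Several of our tools are borrowed. The truncated quadratic energy is standard~\cite{RMF,M}. Partial sums of sorted opinions are used in~\cite{BHT,HT}, and the corresponding fluxes appear as ``tensions'' in~\cite{YG}. Our total disagreement is a continuous-time analogue of Chazelle's total $1$-energy~\cite{C}; its finiteness follows from~\cite{HT}. Lemma~\ref{lem:wirt} is a variant of the discrete Wirtinger inequality~\cite{FTT}, and deducing a rate from a gradient inequality is the classical method of \L ojasiewicz. A chain that contracts one link at a time, as in Example~\ref{ex:cascade}, also underlies the lower bound of~\cite{YG}, with a different mechanism.

\subsection*{Notation and Preliminaries}
\subsubsection*{Graphs}
We write $x_{ij}=x_i-x_j$ and $r_+=\max\{r,0\}$. Two distinct agents form an \emph{edge} if $|x_{ij}|<1$ and a \emph{border pair} if $|x_{ij}|=1$. The interaction graph $\G(x)$ has vertex set $\I$ and the set $\E(x)$ of these edges. The \emph{disagreement} of $x$ is
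$$D(x)=\sum_{\{i,j\}\in\E(x)}|x_{ij}|,$$
so that $F=\{x:D(x)=0\}$. The \emph{clusters} of $x\in F$ are the classes of agents with equal opinions.

Given a partition of $\I$ into blocks, we write $i\sim j$ if $i$ and $j$ are in the same block. We then set $(Lx)_i=\sum_{j\sim i}x_{ij}$ and
$$Q(x)=\ip{x}{Lx}=\sum_{i<j,\ i\sim j}|x_{ij}|^2,\qquad
P(x)=\sum_{i<j,\ i\not\sim j}\big(1-|x_{ij}|^2\big)_+ .$$
Thus $P(x)=0$ exactly when no edge joins two different blocks.

\subsubsection*{Solutions to ODEs}
Let $g$ be the right-hand side of~\eqref{eq:HK}, and let
$$\K g(x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{g(y):|y-x|<\delta\}.$$
A locally absolutely continuous curve $x(\cdot)$ on $[0,\infty)$ is a \emph{Krasovskii solution} if $\dot x\in\K g(x)$ almost everywhere, and a \emph{Carath\'eodory solution} if $\dot x=g(x)$ almost everywhere. Every initial condition admits a Krasovskii solution~\cite[Proposition~3.4]{PR}. Unless otherwise stated, ``solution'' means Krasovskii solution, and relations involving time derivatives hold almost everywhere. We use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

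\section{Analysis and Results}
We first describe the admissible velocities and derive two dissipation estimates. We then prove a sharp gradient inequality, from which the convergence rates follow. The last subsection concerns the duration of the transient.

\subsection{Interaction Weights and Basic Properties}
Symmetric weights $a_{ij}\in[0,1]$ are \emph{admissible at $x$} if $a_{ij}=1$ when $|x_{ij}|<1$ and $a_{ij}=0$ when $|x_{ij}|>1$. Any symmetric weights define a velocity $v$ by
\begin{equation}\label{eq:v}
v_i=\sum_{j\in\I}a_{ij}(x_j-x_i),
\end{equation}
and for every $w\in(\real^d)^N$ we have
\begin{equation}\label{eq:parts}
\ip{w}{v}=-\sum_{i<j}a_{ij}\ip{w_{ij}}{x_{ij}}.
\end{equation}
The following description is essentially known~\cite{CF,PR}. We prove it because our examples use the converse inclusion.

\begin{lemma}[Admissible velocities]\label{lem:K}
The set $\K g(x)$ consists of the vectors~\eqref{eq:v} with weights admissible at $x$.
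\end{lemma}
\begin{proof}
Let $Z$ be the set of these vectors, which is compact and convex. For $y$ near $x$, the edges of $\G(y)$ are those of $\G(x)$ together with some border pairs of $x$. Hence the distance from $g(y)$ to $Z$ tends to zero as $y\to x$, and $\K g(x)\subset Z$.

Conversely, take $w$ with $\ip{w_{ij}}{x_{ij}}\ne0$ for all border pairs. Such vectors are dense. For small $\tau>0$, a border pair is an edge of $\G(x+\tau w)$ if and only if $\ip{w_{ij}}{x_{ij}}<0$. By~\eqref{eq:parts}, the vector $\lim_{\tau\to0^+}g(x+\tau w)\in\K g(x)$ maximizes $\ip{w}{\cdot}$ over $Z$. The two compact convex sets therefore have the same support function.
\end{proof}

\begin{proposition}[Basic properties of solutions]\label{prop:basic}
Let $x(\cdot)$ be a solution to~\eqref{eq:HK}.
\begin{enumerate}[(i)]
\item {\rm (Energy balance).} The function $W(x)=\sum_{i<j}\min\{|x_{ij}|^2,1\}$ satisfies $\dot W=-2|\dot x|^2$.
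\item {\rm (Contractivity).} The convex hull of the opinions is nonincreasing.
\item {\rm (Total disagreement).} $\int_0^\infty D(x(t))\,dt\le N^3/4$.
\item {\rm (Limit).} The solution converges to a point $x^*\in F$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}[i)]
\item For almost every $t$ with $|x_{ij}(t)|=1$, both $|x_{ij}|^2$ and $\min\{|x_{ij}|^2,1\}$ have zero derivative. Hence $\frac{d}{dt}\min\{|x_{ij}|^2,1\}=2a_{ij}\ip{\dot x_{ij}}{x_{ij}}$ almost everywhere. Sum over the pairs and apply~\eqref{eq:parts} with $w=\dot x$.

\item For $e\in\real^d$ and $b\in\real$, identity~\eqref{eq:parts} shows that $\sum_i(\ip{e}{x_i}-b)_+^2$ is nonincreasing. So a half-space that contains all opinions keeps containing them.

\item Starting from singletons, merge any two groups of agents whose initial convex hulls are at distance at most $1$, until this is no longer possible. By induction, a group of $n$ agents has diameter at most $n-1$. As long as the final groups do not interact, (ii) applies to each of them, and their hulls stay at least as far apart as they were initially. By continuity, they never interact.

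Let $\Phi$ be the sum of $|x_{ij}|$ over the pairs $i<j$ in a common group, so that $\Phi(x(0))\le N^3/2$. Put $\nu(z)=z/|z|$, $\nu(0)=0$, and $\xi_i=\sum_k\nu(x_i-x_k)$, with $k$ ranging over the group of $i$. Then $\dot\Phi=\ip{\xi}{\dot x}$. For $i\neq j$ in a common group,
$$\ip{\xi_{ij}}{x_{ij}}=\sum_k\ip{\nu(x_i-x_k)-\nu(x_j-x_k)}{x_{ij}}\ge2|x_{ij}|.$$
Indeed, every term is nonnegative because $\nu$ is a subgradient of the norm, and the terms $k=i$ and $k=j$ both equal $|x_{ij}|$. By~\eqref{eq:parts},
\begin{equation}\label{eq:Phi}
-\dot\Phi\ge2\sum_{i<j}a_{ij}|x_{ij}|\ge2D(x),
\end{equation}
and we integrate.

\item The middle term of~\eqref{eq:Phi} is at least $\sum_i|\dot x_i|$, so the trajectory has finite length and converges. If $0<|x^*_{ij}|<1$ for some pair, then $D(x(t))$ stays away from zero, contrary to (iii).\qedhere
\end{enumerate}
\end{proof}

\subsection{A Sharp Gradient Inequality}
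Call a set $S=\{k_1<\dots<k_p\}\subset\{1,\dots,N-1\}$ \emph{sparse} if it contains no two consecutive integers. Put $k_0=0$ and $k_{p+1}=N$, and define a symmetric matrix $A_S$ by
$$(A_Su)_{k_l}=\frac{u_{k_l}-u_{k_{l-1}}}{k_l-k_{l-1}}+\frac{u_{k_l}-u_{k_{l+1}}}{k_{l+1}-k_l},\qquad u\in\real^S,\quad u_0=u_N=0.$$

\begin{lemma}[Wirtinger inequality on sparse sets]\label{lem:wirt}
Let $S$ be sparse and nonempty, and let $\psi_k=\sin(\pi k/N)$. Then $A_S\psi\ge\lambda_N\psi$ on $S$, with equality if $S$ is the set of all odd numbers in $\{1,\dots,N-1\}$. Moreover, if $f_0=f_N=0$, then
$$\sum_{k=1}^N(f_k-f_{k-1})^2\ge\lambda_N\sum_{k\in S}f_k^2 .$$
\end{lemma}
\begin{proof}
Let $k=k_l$ and $u=\psi$. If $k_l-k_{l-1}\ge2$, concavity of the sine on $[0,\pi]$ shows that the first quotient in $(A_S\psi)_k$ is at least $(\psi_k-\psi_{k-2})/2$. Otherwise $k=1$, and the quotient equals $\psi_1=(\psi_1-\psi_{-1})/2$. Symmetrically, the second quotient is at least $(\psi_k-\psi_{k+2})/2$. Hence
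$$(A_S\psi)_k\ge\psi_k-\tfrac12(\psi_{k-2}+\psi_{k+2})=\lambda_N\psi_k .$$
For the set of odd numbers all spacings are $1$ or $2$, and equality holds.

The off-diagonal entries of $A_S$ are nonpositive, so the ground state identity
$$\ip{u}{A_Su}=\sum_{k\in S}\frac{(A_S\psi)_k}{\psi_k}\,u_k^2-\sum_{j,k\in S,\ j<k}(A_S)_{jk}\,\psi_j\psi_k\Big(\frac{u_j}{\psi_j}-\frac{u_k}{\psi_k}\Big)^2$$
gives $\ip{u}{A_Su}\ge\lambda_N|u|^2$. Finally, for $u=f|_S$ the Cauchy-Schwarz inequality gives
\[\sum_{k=1}^N(f_k-f_{k-1})^2\ge\sum_{l=1}^{p+1}\frac{(f_{k_l}-f_{k_{l-1}})^2}{k_l-k_{l-1}}=\ip{u}{A_Su}.\qedhere\]
\end{proof}

When $d=1$ and $x_1\le\dots\le x_N$, we define the \emph{gaps} $\gamma_k=x_{k+1}-x_k$ and, for $v$ as in~\eqref{eq:v} with nonnegative weights, the \emph{fluxes}
\begin{equation}\label{eq:flux}
f_k=v_1+\dots+v_k=\sum_{i\le k<j}a_{ij}(x_j-x_i)\ge0,\qquad f_0=f_N=0 .
\end{equation}
The next inequality allows arbitrary nonnegative weights between blocks, and so it holds whatever sliding takes place.

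\begin{proposition}[Gradient inequality]\label{prop:grad}
Let $x\in(\real^d)^N$, and let $v$ be given by~\eqref{eq:v} with symmetric nonnegative weights.
\begin{enumerate}[(i)]
\item For every pair, $|v|\ge 2a_{ij}|x_{ij}|/\sqrt N$.
\item Given a partition of $\I$ such that $a_{ij}\ge\kappa>0$ for all distinct $i\sim j$,
$$|v|^2\ge\kappa\lambda_N\sum_{i<j,\ i\sim j}a_{ij}|x_{ij}|^2 .$$
\end{enumerate}
\end{proposition}
\begin{proof}
After squaring (i), both claims are additive over the coordinates of $\real^d$. We may thus assume that $d=1$ and that $x$ is sorted.
\begin{enumerate}[i)]
\item The first $k$ entries of $v$ add up to $f_k$ and the others to $-f_k$. Therefore $|v|^2\ge f_k^2\big(\frac1k+\frac1{N-k}\big)\ge4f_k^2/N$. For $i\le k<j$ we have $f_k\ge a_{ij}|x_{ij}|$.

\item Singleton blocks play no role, and we ignore them. For a block $C$, let $f_k^C$ be the part of the second sum in~\eqref{eq:flux} with $i,j\in C$, so that $\sum_Cf_k^C\le f_k$. Let $\varphi_C=\max_kf_k^C$, and let $\ell_C$ be the diameter of the opinions in $C$. The two extreme agents of $C$ give $\varphi_C\ge\kappa\ell_C$. Writing one factor $x_j-x_i$ as a sum of gaps, we get
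\begin{equation}\label{eq:block}
\sum_{i,j\in C,\ i<j}a_{ij}(x_j-x_i)^2=\sum_{k=\min C}^{\max C-1}\gamma_kf_k^C\le\ell_C\,\varphi_C\le\varphi_C^2/\kappa .
\end{equation}
The flux $f_k^C$ is constant while $k$ runs between consecutive elements of $C$. Hence there are $p_C<q_C$ in $C$ such that $f_k^C=\varphi_C$ on $I_C=\{p_C,\dots,q_C-1\}$.

We claim that some sparse set $S$ meets every $I_C$. Choose the block $C$ with the smallest $q_C$, put $k=q_C-1$ in $S$, discard every block whose interval contains $k$, and repeat. A surviving block $C'$ has $p_{C'}\ge q_C$, and $p_{C'}\ne q_C$ because blocks are disjoint. The next point put in $S$ is therefore at least $k+2$, which proves the claim. By Lemma~\ref{lem:wirt},
$$\sum_C\varphi_C^2\le\sum_{k\in S}\Big(\sum_Cf_k^C\Big)^2\le\sum_{k\in S}f_k^2\le\frac{|v|^2}{\lambda_N}.$$
Together with~\eqref{eq:block}, this proves (ii).\qedhere
\end{enumerate}
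\end{proof}

\subsection{Convergence}
The last ingredient says that an edge between two tight blocks cannot disappear while the blocks remain tight and well separated.

\begin{lemma}[Edges between blocks]\label{lem:barrier}
Fix a partition and a solution. Suppose that throughout a time interval $J$,
$$|x_{ij}|<1\ \text{ for } i\sim j,\qquad |x_{ij}|\ge\tfrac12\ \text{ for } i\not\sim j,\qquad |Lx|\le\frac1{2\sqrt N}.$$
If $P(x(t_1))>0$ for some $t_1\in J$, then $P(x(t))\ge P(x(t_1))+(t-t_1)/N$ for all later $t\in J$.
\end{lemma}
\begin{proof}
On $J$ the energy $W$ equals $Q-P$ plus a constant. By the energy balance,
$$\dot P=2\ip{Lx}{\dot x}+2|\dot x|^2\ge2|\dot x|\,\big(|\dot x|-|Lx|\big).$$
When $P>0$ there is an edge of length at least $1/2$, so $|\dot x|\ge1/\sqrt N$ by Proposition~\ref{prop:grad}(i). Thus $\dot P\ge1/N$ almost everywhere on $\{P>0\}$.
\end{proof}

\begin{theorem}[Optimal convergence rate]\label{th:main}
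Let $N\ge2$, $d\ge1$, and let $x(\cdot)$ be a Krasovskii solution to~\eqref{eq:HK} with limit $x^*$. There are constants $t_0$ and $c$, depending on the solution, such that
\begin{enumerate}[(i)]
\item $\G(x(t))=\G(x^*)$ for all $t\ge t_0$;
\item $e^{-Nt}|x(0)-x^*|\le|x(t)-x^*|\le c\,e^{-\lambda_Nt}$ for all $t\ge0$.
\end{enumerate}
For every $N$ and $d$, each of the two exponents $N$ and $\lambda_N=1-\cos(2\pi/N)$ is attained by a nonconstant solution.
\end{theorem}
\begin{proof}
We work with the partition into the clusters of $x^*$. The four steps deal with the graph, the upper bound, the lower bound and optimality.
\begin{enumerate}[i)]
\item Since $x^*\in F$ and $Lx^*=0$, the assumptions of Lemma~\ref{lem:barrier} hold on some interval $[t_0,\infty)$. As $P$ is bounded, it must vanish on this interval. This is claim (i).

\item For $t\ge t_0$ we now have $W=W(x^*)+Q$, so $\dot Q=-2|\dot x|^2$. Proposition~\ref{prop:grad}(ii) with $\kappa=1$ gives $|\dot x|^2\ge\lambda_NQ$, and hence
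$$Q(x(t))\le Q(x(t_0))\,e^{-2\lambda_N(t-t_0)}.$$
By the Cauchy-Schwarz inequality, $\int_t^{t+1}|\dot x|\le(Q(x(t))/2)^{1/2}$. Summing over $t,t+1,\dots$ gives the upper bound for $t\ge t_0$, and enlarging $c$ gives it for all $t$.

\item Put $y=x-x^*$. Let $a^*_{ij}$ be $1$ within clusters and $0$ otherwise. These weights are admissible at $x^*$ and produce zero velocity. By~\eqref{eq:parts},
$$\ip{y}{\dot y}+\sum_{i<j}|y_{ij}|^2=\sum_{i<j}\big\langle(1-a_{ij})x_{ij}-(1-a_{ij}^*)x_{ij}^*,\ x_{ij}-x^*_{ij}\big\rangle .$$
For admissible weights, $(1-a_{ij})x_{ij}$ is a subgradient at $x_{ij}$ of the convex function $\frac12(|z|^2-1)_+$. So the right-hand side is nonnegative. Since $\sum_{i<j}|y_{ij}|^2\le N|y|^2$, we obtain $\frac{d}{dt}|y|^2\ge-2N|y|^2$.

\item If all initial distances are below $1$, then $x^*+e^{-Nt}(x(0)-x^*)$ is a solution, where $x^*$ is the consensus at the initial average. A solution with exponent exactly $\lambda_N$ is given in Example~\ref{ex:slow}.\qedhere
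\end{enumerate}
\end{proof}

The argument extends to the interaction functions considered in~\cite{PR}.

\begin{corollary}[General interaction functions]\label{cor:phi}
Multiply the term $(i,j)$ of~\eqref{eq:HK} by $\phi_{ij}(|x_{ij}|)$, where the functions $\phi_{ij}=\phi_{ji}:[0,1]\to(0,\infty)$ are Lipschitz. Let $\kappa=\min_{i\ne j}\phi_{ij}(0)$. Along every Krasovskii solution the graph $\G(x(t))$ is eventually constant, and $|x(t)-x^*|=O(e^{-\kappa\lambda_Nt})$ for some $x^*\in F$.
\end{corollary}
\begin{proof}
Let $\beta>0$ be a lower bound for all the $\phi_{ij}$. As in the first half of Lemma~\ref{lem:K}, velocities have the form~\eqref{eq:v}, now with $a_{ij}=\phi_{ij}(|x_{ij}|)$ on edges, $a_{ij}\in[0,\phi_{ij}(1)]$ on border pairs, and $a_{ij}=0$ otherwise. Inequality~\eqref{eq:Phi} holds with $\beta D$ in place of $D$, so $x(t)\to x^*\in F$.

Let $U_{ij}(r)=2\int_0^{\min\{r,1\}}\rho\,\phi_{ij}(\rho)\,d\rho$. Redefine $W$ and $Q$ as the sums of $U_{ij}(|x_{ij}|)$ over all pairs and over pairs in a common cluster of $x^*$. Redefine $P$ as the sum of $U_{ij}(1)-U_{ij}(|x_{ij}|)$ over the remaining pairs. Again $\dot W=-2|\dot x|^2$, and $W-Q+P$ is constant. For large $t$, we have $|\dot x|\ge\beta/\sqrt N$ whenever $P>0$, while $\nabla Q(x(t))\to0$. The proof of Lemma~\ref{lem:barrier} then shows that $P$ eventually vanishes.

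By Lipschitz continuity there is $b>0$ such that, for large $t$, the weights within clusters are at least $\kappa(1-b\sqrt Q)$ and $\sum_{i<j,\,i\sim j}a_{ij}|x_{ij}|^2\ge(1-b\sqrt Q)Q$. Proposition~\ref{prop:grad}(ii) gives
$$\dot Q=-2|\dot x|^2\le-2\kappa\lambda_N(1-b\sqrt Q)^2Q .$$
Since $Q\to0$, it decays exponentially, and $\sqrt Q$ is integrable. Gronwall's lemma then yields $Q=O(e^{-2\kappa\lambda_Nt})$. We conclude as in step ii) above.
\end{proof}

We return to~\eqref{eq:HK}. On the line, the optimal exponent can be found for each limit separately. Let $x^*\in F$ be sorted. Split $\{1,\dots,N-1\}$ into $S_0$, $S_1$ and $S_>$, according to whether the $k$th gap of $x^*$ is $0$, $1$, or larger than $1$. Define
$$V=\big\{y\in\real^N:\ y_{k+1}=y_k\text{ for }k\in S_1,\quad y_1+\dots+y_k=0\text{ for }k\in S_>\cup\{N\}\big\}.$$
The gaps $(y_{k+1}-y_k)_{k\in S_0}$ are linear coordinates on $V$. In particular, the form $Q$ associated with the clusters of $x^*$ is positive definite on $V$. If $S_0=\emptyset$, then $Q\equiv0$, and the proof of Theorem~\ref{th:main} shows that only the constant solution tends to $x^*$.

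\begin{theorem}[Optimal rate at a given equilibrium]\label{th:local}
Let $d=1$, let $x^*\in F$ have a cluster with at least two agents, and set
$$\lambda(x^*)=\min_{y\in V\setminus\{0\}}\frac{Q(y)}{|y|^2}.$$
Every Krasovskii solution tending to $x^*$ satisfies $|x(t)-x^*|=O(e^{-\lambda(x^*)t})$. For one of them, $e^{\lambda(x^*)t}|x(t)-x^*|$ is a positive constant.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda(x^*)$.
\begin{enumerate}[i)]
\item Fix a large $t$ and permute the agents within clusters so that $x(t)$ is sorted. Let $y\in V$ have the same gaps as $x(t)$ on $S_0$, so that $Q(y)=Q(x(t))$. The fluxes vanish on $S_>$. Summation by parts and the equality in~\eqref{eq:block} give
$$-\ip{y}{\dot x}=\sum_{k\in S_0}\gamma_kf_k\ge Q(x(t)).$$
Since $|y|^2\le Q(y)/\lambda$, it follows that $|\dot x|^2\ge\lambda Q$. Step ii) of the proof of Theorem~\ref{th:main} now applies with $\lambda$ in place of $\lambda_N$.

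\item For $y\in V$, put $\sigma_k=-(y_1+\dots+y_k)$ and $r(y)=\sum_{k\in S_1}\sigma_k(e_k-e_{k+1})$, where the $e_k$ are the coordinate vectors. Then $r(y)$ is orthogonal to $V$, and $y+r(y)$ has zero sum on each cluster. There is therefore a unique $My\in V$ with $LMy=y+r(y)$. Within a cluster of size $n$, its gaps are those of $y+r(y)$ divided by $n$. As $\ip{LMy}{z}=\ip{y}{z}$ for all $z\in V$, the map $M$ is the inverse of the operator representing $Q$ on $V$. Its spectral radius is $1/\lambda$.

Suppose that $y$ has nonnegative gaps on $S_0$. Between consecutive elements of $S_>\cup\{0,N\}$, the vector $y$ is nondecreasing with zero sum, so all $\sigma_k\ge0$. On a cluster $\{p+1,\dots,q\}$ with at least two agents, $r(y)=(-\sigma_p,0,\dots,0,\sigma_q)$ is nondecreasing. Hence $My$ has nonnegative gaps on $S_0$, that is, $M$ is a nonnegative matrix in the gap coordinates. The Perron-Frobenius theorem provides $y\ne0$ with nonnegative gaps on $S_0$ and $Ly=\lambda(y+r(y))$.

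For small $\eta>0$, the curve $x(t)=x^*+\eta e^{-\lambda t}y$ is sorted, and its gaps equal $1$ on $S_1$ and exceed $1$ on $S_>$. It satisfies $\dot x=-Lx+\lambda\eta e^{-\lambda t}r(y)$. This is~\eqref{eq:v} with weight $1$ within clusters, weight $a_{k,k+1}=\lambda\eta e^{-\lambda t}\sigma_k\in[0,1]$ for $k\in S_1$, and weight $0$ elsewhere. By Lemma~\ref{lem:K}, it is a solution.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Two clusters]
Let $x^*$ consist of two clusters of size $n\ge2$. If they are more than one unit apart, then $\lambda(x^*)=n$. If they are exactly one unit apart, then $Q$ has on $V$ the eigenvalue $1$, with eigenvector $(-1,\dots,-1,0,0,1,\dots,1)$, and all its other eigenvalues equal $n$. Contact between the clusters thus lowers the optimal rate from $n$ to $1$.
\end{remark}

\subsection{Duration of the Transient}
The time $t_0$ in Theorem~\ref{th:main} admits no uniform bound: two agents at distance $1$ may wait arbitrarily long before approaching each other. We consider instead
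$$T_d(N,\eps)=\sup\ \mathrm{meas}\,\{t\ge0:\ D(x(t))>\eps\},$$
where the supremum is over all Krasovskii solutions, from all initial conditions, of $N$ agents in $\real^d$.

\begin{theorem}[Time away from equilibrium]\label{th:time}
For all $N\ge2$, $d\ge1$ and $0<\eps\le1/2$,
$$\frac{N^3}{6000}\,\log\frac1\eps\ \le\ T_d(N,\eps)\ \le\ \frac{N^3}{4}\,\min\Big\{\frac1\eps,\ N\log\frac N\eps\Big\}.$$
On the line, moreover,
$$T_1(N,\eps)\le\frac{N^3}{8}\log\frac1\eps+2N^4\log N .$$
\end{theorem}

The lower bound is established in Example~\ref{ex:cascade}, and the upper bounds in the Appendix. They match in two regimes.

\begin{corollary}[Sharp orders]
For fixed $\eps\in(0,1/2]$ we have $T_d(N,\eps)=\Theta(N^3)$, uniformly in $d$. For $\eps\le N^{-N}$ we have $T_1(N,\eps)=\Theta(N^3\log(1/\eps))$, with absolute constants.
\end{corollary}

Outside these regimes the bounds differ by a factor $O(N)$, and we have not determined the exact order.

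\section{Krasovskii and Carath\'eodory Solutions}
We now construct the extremal solutions and explain which of the above phenomena require sliding.

\subsection{Sliding Mode Solutions}
Our examples are on the line. By Lemma~\ref{lem:K}, they are also solutions on any line of $\real^d$. They are chains in which some gaps relax while all the others stay at the threshold.

\begin{lemma}[Sliding chains]\label{lem:chain}
Let $S$ be sparse and nonempty. Let $x(0)\in\real^N$ be sorted, with gaps $u_k(0)\in[0,1]$ for $k\in S$ and gaps $1$ for $k\notin S$. Let $u(t)=e^{-tA_S}u(0)$, and let $f(t)$ be the piecewise linear interpolation of $u(t)$ with $f_0=f_N=0$. Then $\dot x_k=f_k-f_{k-1}$ defines a solution whose gaps are $u_k(t)$ on $S$ and $1$ elsewhere. For $t>0$, it satisfies $D(x(t))=\sum_{k\in S}u_k(t)$.
\end{lemma}
\begin{proof}
We have $\dot\gamma_k=f_{k-1}-2f_k+f_{k+1}$, which is $-(A_Su)_k$ on $S$ and zero elsewhere. The matrix $A_S$ is irreducible, its off-diagonal entries are nonpositive, and $A_S\1$ is nonnegative and nonzero. Hence, for $t>0$, the matrix $e^{-tA_S}$ has positive entries and row sums smaller than $1$. This gives $0\le u_k(t)<1$ and $0\le f_k(t)\le1$.

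Since $S$ is sparse, nonconsecutive agents are at distance at least $1$. The following weights are then admissible: $a_{k,k+1}=1$ for $k\in S$, $a_{k,k+1}=f_k$ for $k\notin S$, and $0$ for all other pairs. They produce the stated velocity.
\end{proof}

\begin{example}[A slowest solution]\label{ex:slow}
Let $S$ be the set of odd numbers in $\{1,\dots,N-1\}$, and let $u_k(0)=\sin(\pi k/N)$. By Lemma~\ref{lem:wirt}, $u(t)=e^{-\lambda_Nt}u(0)$. Hence $\dot x=e^{-\lambda_Nt}w$ for a fixed $w\ne0$, and
$$|x(t)-x^*|=\lambda_N^{-1}|w|\,e^{-\lambda_Nt}.$$
The limit is a row of pairs at unit spacing, followed by a single agent if $N$ is odd. For $N=3$ this is the sliding mode of~\cite[Example~1]{CF}, whose rate is $3/2$. \qed
\end{example}

\begin{example}[A long transient]\label{ex:cascade}
Let $0<\eps\le1/2$, $N\ge12$ and $n=12\lfloor N/12\rfloor\ge N/2$. Place $N-n$ agents far from all the others and from each other. We apply Lemma~\ref{lem:chain} to the remaining $n$ agents. Initially $S=\{4,8,\dots,n-4\}$, the gaps in $S$ are zero, and the other gaps are $1$.

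There are $n/12$ indices $k\equiv2\pmod 4$ in $[n/3,2n/3]$. We add them to $S$ one at a time. After each addition we follow the solution of Lemma~\ref{lem:chain} for a stage of length
$$\theta=\frac{n^2}{4\pi^2}\log\frac{\sqrt3}{2\eps},$$
and after the last stage we keep following it. The set $S$ remains sparse, and each new gap starts at the value $1$, so these pieces form a solution.

Let $\psi_k=\sin(\pi k/n)$ and $H=\sum_{k\in S}\psi_ku_k$. At the start of a stage, the new gap gives $H\ge\sqrt3/2$. During the stage, summation by parts gives
$$\dot H=\sum_{k=1}^{n-1}\psi_k(f_{k-1}-2f_k+f_{k+1})=-\Big(2-2\cos\frac\pi n\Big)\sum_{k=1}^{n-1}\psi_kf_k .$$
Consecutive elements of $S\cup\{0,n\}$ differ by at most $4$, so $f_k\le\sum_{j\in S}u_j(1-|k-j|/4)_+$. As $S\subset[4,n-4]$, concavity of the sine gives $\sum_k\psi_kf_k\le4H$. Therefore $\dot H\ge-4\pi^2H/n^2$, and $D\ge H>\eps$ in the interior of every stage. Since $\log\frac{\sqrt3}{2\eps}\ge\frac34\log\frac1\eps$, the stages last at least
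$$\frac{n\theta}{12}\ge\frac{n^3}{64\pi^2}\log\frac1\eps\ge\frac{N^3}{6000}\log\frac1\eps .$$
For $N<12$, use two agents at distance $e^{-2t}$ and isolate the others. Then $D>\eps$ for a time $\frac12\log\frac1\eps$, which exceeds the same bound. \qed
\end{example}

\subsection{Comparison with Carath\'eodory Solutions}
Carath\'eodory solutions, including the proper solutions of~\cite{BHT}, are Krasovskii solutions and obey all our upper bounds. The two classes compare as follows.
\begin{itemize}
\item {\bf Asymptotic rate.} By Theorem~\ref{th:main}(i), a Carath\'eodory solution satisfies $\dot x=-Lx$ after $t_0$. An agent whose limit cluster has size $n$ then obeys
$$x_i(t)-x_i^*=e^{-n(t-t_0)}\big(x_i(t_0)-x_i^*\big),$$
and an agent forming a cluster by itself does not move. The exponent is thus at least $2$, whatever $N$ is. Slower rates occur only for solutions that slide at arbitrarily large times, towards a limit with two clusters at distance exactly one.

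\item {\bf Total disagreement.} For $d\ge2$, the order $N^3$ in Proposition~\ref{prop:basic}(iii) is attained without sliding. As in the discrete-time example of~\cite{BBCN}, place $N\ge8$ agents on a regular polygon of side $0.9$. Until the side reaches $0.6$, the graph is a cycle and the polygon shrinks like $e^{-2\lambda_Nt}$. So $D\ge0.6N$ for a time of order $N^2$.

\item {\bf Transient.} Example~\ref{ex:cascade} relies on sliding. We do not claim the lower bound of Theorem~\ref{th:time} for Carath\'eodory solutions.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:time}}
It remains to prove the upper bounds. The bound $N^3/(4\eps)$ follows at once from Proposition~\ref{prop:basic}(iii). For the other two, fix a solution and let $m(t)$ be the number of pairs that are not edges of $\G(x(t))$.

\begin{lemma}[Time at one energy level]\label{lem:level}
For every integer $m$, the set $E_m=\{t:\ \eps<D(x(t))<1,\ m(t)=m\}$ has measure at most $\frac{N^2}8\log\frac N\eps$.
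\end{lemma}
\begin{proof}
If $D<1$, any two agents joined by a path are at distance less than $1$, so the connected components of the graph are complete. For the partition into these components, $W=m+Q$ and $D^2/N^2\le Q\le D^2$. On $E_m$ we therefore have $\eps^2/N^2\le W-m\le1$ and, by Propositions~\ref{prop:basic}(i) and~\ref{prop:grad}(ii),
$$\frac{d}{dt}\log(W-m)\le-2\lambda_N .$$
Since $W$ is nonincreasing at all times, the measure of $E_m$ is at most $\lambda_N^{-1}\log(N/\eps)$. Finally, $\lambda_N=2\sin^2(\pi/N)\ge8/N^2$.
\end{proof}

At most $N^2/2$ of the sets $E_m$ are nonempty, and $D\ge1$ for a time at most $N^3/4$. Hence
\begin{equation}\label{eq:general}
T_d(N,\eps)\le\frac{N^3}4+\frac{N^4}{16}\log\frac N\eps\le\frac{N^4}4\log\frac N\eps .
\end{equation}
On the line, far fewer levels can be approached closely. Let $\delta=1/(4N^2)$, and call a time \emph{quiet} if $D(x(t))\le\delta$.

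\begin{lemma}[Quiet graphs on the line]\label{lem:quiet}
If $d=1$, then $\G(x(t))$ takes at most $N$ distinct values at quiet times.
\end{lemma}
\begin{proof}
For scalar solutions, $x_i(t)<x_j(t)$ implies the same strict inequality at all later times~\cite[Proposition~1(ii)]{CF}. The relation ``$x_i(t)<x_j(t)$ for some $t$'' is thus a strict partial order. Labeling the agents by a linear extension of it makes $x(t)$ sorted for all $t$.

We first show that $\Lambda(t)=\sum_k\min\{\gamma_k(t),1\}$ is nonincreasing. If $\gamma_k>1$, then $f_k=0$ and $\dot\gamma_k=f_{k-1}+f_{k+1}\ge0$. So the set of gaps larger than $1$ only grows, and it changes finitely many times. Between two changes, $\Lambda$ is a constant plus the sum of the diameters of the groups separated by these gaps. Each diameter is nonincreasing by contractivity, and $\Lambda$ is continuous.

Let $B(t)=\{k:\gamma_k(t)\ge1\}$. At a quiet time the gaps outside $B(t)$ add up to at most $\delta$. Hence $B(t)$ determines the graph, and $\Lambda(t)\le|B(t)|+\delta$. Since $|B(t)|$ has $N$ possible values, it suffices to show that quiet times $t_1<t_2$ with $|B(t_1)|=|B(t_2)|$ have $B(t_1)=B(t_2)$.

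Put $B=B(t_2)$. Let $\tau$ be the smallest time in $[t_1,t_2]$ such that all gaps in $B$ are at least $1$ throughout $[\tau,t_2]$. If $\tau=t_1$, then $B\subset B(t_1)$ and we are done. Suppose that $\tau>t_1$. Since $\Lambda(\tau)\le\Lambda(t_1)\le|B|+\delta$, the gaps outside $B$ add up to at most $\delta$ at time $\tau$. By continuity, on some interval $[\tau',\tau]$ with $t_1\le\tau'<\tau$, they add up to at most $2\delta$ and the gaps in $B$ are at least $1/2$.

Partition the agents by cutting at the gaps in $B$. On $[\tau',\tau]$ we have $|Lx|\le2\delta N^{3/2}=1/(2\sqrt N)$, so Lemma~\ref{lem:barrier} applies. As $P(x(\tau))=0$, the function $P$ vanishes on all of $[\tau',\tau]$. The gaps in $B$ are then at least $1$ on $[\tau',t_2]$, contrary to the choice of $\tau$.
\end{proof}

Let $d=1$. By~\eqref{eq:general} with $\delta$ in place of $\eps$, the times that are not quiet have measure at most $\frac14N^4\log(4N^3)\le\frac54N^4\log N$. By Lemma~\ref{lem:quiet}, the quiet times with $D>\eps$ are covered by at most $N$ of the sets $E_m$. Lemma~\ref{lem:level} now gives
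$$T_1(N,\eps)\le\frac54N^4\log N+\frac{N^3}8\log\frac N\eps\le\frac{N^3}8\log\frac1\eps+2N^4\log N,$$
which completes the proof of Theorem~\ref{th:time}.

\end{document}
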